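# The Minimax Relaxation of Margin Distribution Clustering: Its Small-Bandwidth Limit for Every Convex Margin Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal margin distribution clustering (ODMC), like label-generating maximum margin clustering before it, replaces the search over labelings by a convex minimax problem over mixtures of labelings. In this paper, we determine which clusters this relaxation produces. We use the Gaussian kernel, a balance constraint, and $m$ points drawn from a positive continuous density $\rho$ on a bounded Lipschitz domain of fixed dimension $d\ge2$. The bandwidth satisfies $h\to0$ and $mh^d/\log m\to\infty$. For every convex loss $\ell$ that favors positive margins, we prove that optimal mixtures concentrate on the balanced partitions minimizing $\int_{\partial A}a(\rho)^2$, where $a(r)=\arg\min_t\{t^2/2+r\ell(t)\}$. Three consequences hold in this regime. First, the relaxed minimum margin criterion ignores the density along the boundary. Second, the penalty that distinguishes ODMC from the squared hinge loss disappears, and on some densities every tuning of ODMC misses the lowest-density boundary by an arbitrarily large factor. Third, the geometric mean of the margins recovers that boundary, and its logarithmic loss is the only one whose boundary weight is proportional to the density.

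## Introduction

A basic principle of clustering is that the boundary between two groups should pass where the data are sparse. One formal version asks for a balanced partition that minimizes the integral of the density over its boundary (Narayanan, Belkin, and Niyogi 2006; Ben-David et al. 2009). Large margin methods are commonly motivated as a way to find such boundaries (Chapelle and Zien 2005).

Maximum margin clustering (MMC) looks for the labeling on which a support vector machine (SVM) does best. Methods for this mixed-integer problem are of two kinds. Some search locally (Zhang, Tsang, and Kwok 2007; Zhao, Wang, and Zhang 2008). Others solve a convex relaxation, either a semi-definite program (SDP) (Xu et al. 2005; Valizadegan and Jin 2006) or the minimax relaxation of Li et al. (2009; 2013). The latter optimizes over the convex hull of the label matrices $yy^\top$, so no convex set of label matrices gives a tighter relaxation of the same objective.

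Margin theory suggests that the distribution of margins matters more than their minimum (Gao and Zhou 2013). Zhang and Zhou (2018) brought this idea to clustering. Their method ODMC applies the minimax relaxation to the loss of the optimal margin distribution machine (ODM), and they analyzed an algorithm for the resulting problem. This leaves two questions. Which partition does the relaxation find? Which statistic of the margin distribution should it optimize?

Existing consistency results concern other methods. Ben-David et al. (2009) and Pavlidis, Hofmeyr, and Tasoulis (2016) treat hyperplanes, and Hofmeyr (2020) relates spectral clustering to large margins. Vert and Vert (2006) found the leading-order limit of Gaussian SVMs as the bandwidth vanishes, an order at which cluster boundaries are invisible. Closest to our work are the limit theorems for graph cuts of García Trillos and Slepčev (2016) and Müller and Penrose (2020). Their edge weights are prescribed. In the minimax relaxation the weights are dual variables of the problem itself, and for a hard margin they may vanish on most of the sample. We know of no earlier limit theorem for this relaxation.

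In this paper, we answer both questions for the Gaussian kernel in fixed dimension $d\ge 2$, a positive continuous density on a bounded Lipschitz domain, and bandwidths with $h\to0$ and $mh^d/\log m\to\infty$. Specifically, we show that optimal mixtures concentrate on minimal surfaces with an explicit weight, for every convex loss that favors positive margins. The loss need not be smooth or finite, and it may be tuned on the data. For the power mean of order $p\le1$ of the margins, the weight is $\rho^{2/(2-p)}$. Thus the minimum margin ($p=-\infty$) gives weight $1$, the geometric mean gives $\rho$, and the arithmetic mean gives $\rho^2$. The main step is a rigidity theorem showing that the dual variables of a one-class SVM are equidistributed at the scale of the bandwidth.

We begin with preliminaries and state the main theorem. We then prove it, use it to compare margin criteria, and conclude with its limitations.

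## Preliminaries

### Margin losses

A convex lower semicontinuous function $\ell:\mathbb R\to(-\infty,\infty]$ is an *admissible loss* if $\inf_{t>0}\ell(t)<\inf_{t\le0}\ell(t)$. The trade-off parameter is part of $\ell$. The ODM loss is

$$\ell(t)=\lambda\,\frac{(1-\theta-t)_+^2+\nu\,(t-1-\theta)_+^2}{(1-\theta)^2},\qquad \lambda>0,\ \nu\ge0,\ 0\le\theta<1. \tag{1}$$

For $\nu=0$ it is a rescaled squared hinge loss.

The *profile* of $\ell$ is

$$a(r)=\arg\min_t\{t^2/2+r\ell(t)\},\qquad r>0 .$$

It is positive and is characterized by

$$a(r)/r\in-\partial\ell(a(r)). \tag{2}$$

Since $\partial\ell$ is monotone, $a(r)$ is nondecreasing and $a(r)/r$ is nonincreasing. In particular, $a$ is continuous.

If $\ell$ is nonincreasing, put $t^*=\infty$. Otherwise let $t^*>0$ be its smallest minimizer. The nonincreasing loss $\ell^\downarrow(t)=\ell(\min\{t,t^*\})$ satisfies $\ell^\downarrow\le\ell$ and has the same profile, with $a(r)\le t^*$. For Eq. (1), passing to $\ell^\downarrow$ sets $\nu=0$.

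### Minimax relaxation

Let $\phi$ be a feature map and $K$ the kernel matrix of $x_1,\dots,x_m$. For $\beta\in(0,1)$, let $\mathcal B_\beta=\{y\in\{\pm1\}^m:|\sum_iy_i|\le\beta m\}$. For a random pair $(y,w)$ of a labeling and a weight vector, define

$$F_\ell(y,w)=\frac12\mathbb E\|w\|^2+\frac1m\sum_i\ell(t_i),\qquad t_i=\mathbb E[y_i\langle w,\phi(x_i)\rangle].$$

For a distribution $\mu$ on $\mathcal B_\beta$, let $V(\mu)$ be the infimum of $F_\ell$ over pairs with $y\sim\mu$. The *minimax relaxation* is $R_m=\min_\mu V(\mu)$. If $K\succ0$ or $\ell$ is finite, Fenchel duality gives

$$V(\mu)=\sup_\alpha\mathbb E_{y\sim\mu}G(\alpha,y),\qquad G(\alpha,y)=-\frac12\alpha^\top(K\odot yy^\top)\alpha-\frac1m\sum_i\ell^*(-m\alpha_i),$$

where $\ell^*$ is the convex conjugate. For Eq. (1), this is problem (7) of Zhang and Zhou (2018), with $\alpha_i$ the difference of their two multipliers for instance $i$.

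When $K\succ0$, the function $G$ is strongly concave in $\alpha$, and Sion's (1958) theorem gives a saddle point $(\mu^*,\alpha^*)$. The value $R_m$ is then attained by $y\sim\mu^*$ and $w=\sum_j\alpha_j^*y_j\phi(x_j)$.

Let $e$ be the all-one vector and $D(\alpha)=G(\alpha,e)$. Then

$$G(\alpha,y)=D(\alpha)+\operatorname{Cut}_\alpha(y),\qquad \operatorname{Cut}_\alpha(y)=\sum_{i,j:\,y_i\ne y_j}\alpha_i\alpha_jK_{ij}. \tag{3}$$

Replacing $\ell(t)$ by $s^{-2}\ell(st)$, with $s>0$, divides $V$ by $s^2$ and the profile by $s$. Such a *rescaling* does not change the optimal mixtures.

The relaxation applies the loss to averaged margins, so a large margin can be lowered for free by flipping its label at random.

**Proposition 1.** *Take any data, any kernel, an admissible $\ell$ and a random pair $(y,w)$. Let $p_i=(t_i-t^*)/(2t_i)$ if $t_i>t^*$, and $p_i=0$ otherwise. There is a random labeling $y'$, differing from $y$ in at most $\lceil\sum_ip_i\rceil$ places, with $F_\ell(y',w)=F_{\ell^\downarrow}(y,w)$. In particular, without a balance constraint the relaxed value of ODMC does not depend on $\nu$.*

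*Proof.* We use systematic sampling (Madow 1949). Place intervals of lengths $p_i$ end to end, and draw $U$ uniformly from $[0,1)$, independently of $(y,w)$. Flip $y_i$ if its interval meets $U+\mathbb Z$. This flips $y_i$ with probability $p_i$, and flips at most $\lceil\sum_ip_i\rceil$ labels in total. The new averaged margin is $(1-2p_i)t_i=\min\{t_i,t^*\}$. The last claim follows because $\ell\ge\ell^\downarrow$. □

## Limit of the minimax relaxation

We make the following assumptions.

**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with Lipschitz boundary. The points $x_1,x_2,\dots$ are i.i.d. with law $P$ on $\Omega$, whose density $\rho$ is positive and continuous on $\overline\Omega$.

**(A2)** The bandwidth $h=h_m$ is deterministic, $h\to0$, and $mh^d/\log m\to\infty$.

**(A3)** The feature map is $\phi(x)=g_h(\cdot-x)\in L^2(\mathbb R^d)$, where $g_h$ is the density of $N(0,h^2I)$. Thus $K_{ij}=\kappa_h(x_i-x_j)$ with $\kappa_h=g_h*g_h$. The parameter $\beta\in(0,1)$ is fixed.

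Any other normalization of the Gaussian kernel amounts to multiplying $\ell$ by a constant.

Call $A\subset\Omega$ *balanced* if $|2P(A)-1|\le\beta$, and write $\chi_A=2\cdot1_A-1$. For a positive continuous weight $\omega$ on $\overline\Omega$, let

$$\operatorname{Per}_\omega(A)=\int_{\partial^*A\cap\Omega}\omega\,d\mathcal H^{d-1},$$

where $\partial^*A$ is the reduced boundary. The value is $\infty$ if $A$ does not have finite perimeter. The minimum over balanced sets is attained, by compactness in $BV(\Omega)$. We use standard facts about $BV$ from Ambrosio, Fusco, and Pallara (2000).

We compare labelings with sets through

$$\operatorname{dist}(y,A)=\sup_f\Big|\frac1m\sum_iy_if(x_i)-\int f\chi_A\,dP\Big|,$$

where $f$ ranges over $1$-Lipschitz functions with $|f|\le1$. Finally, let $J_m=\max_\alpha D(\alpha)$, computed with the loss $\ell^\downarrow$. This is the value of the one-class problem in which every label is $+1$.

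**Theorem 1.** *Assume (A1)–(A3). With probability one, the following holds for every sequence of admissible losses $\ell_m$, possibly depending on the sample, whose profiles $a_m$ converge pointwise on the range of $\rho$ to a positive function $a$. Put $\bar a=a\circ\rho$. Let $S$ be the minimum of $\operatorname{Per}_{\bar a^2}$ over balanced sets, and let $\mathcal A$ be the family of minimizers.*

*(i) We have*
$$\frac{R_m-J_m}{h}\longrightarrow\frac{2}{\sqrt\pi}\,S .$$

*(ii) If $V(\mu_m)\le R_m+o(h)$, then*
$$\mathbb E_{y\sim\mu_m}\inf_{A\in\mathcal A}\operatorname{dist}(y,A)\longrightarrow0 .$$

*The same holds along any subsequence on which the profiles converge to a positive function.*

Suppose that $a$ is deterministic and that the minimizer $A$ is unique up to complement and null sets. Then (ii) says that a labeling drawn from $\mu_m$ has vanishing expected clustering error relative to $A$. To see this, approximate $\chi_A$ in $L^1(P)$ by Lipschitz functions and apply the strong law of large numbers.

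## Analysis

In this section, we first describe the dual solution of the one-class problem. We then prove matching lower and upper bounds on $R_m-J_m$.

Throughout, $D$ and $G$ refer to $\ell_m^\downarrow$, so they are finite only when $\alpha\ge0$. We identify $\alpha$ with the measure $\sum_i\alpha_i\delta_{x_i}$, so that $(K\alpha)_i=(\kappa_h*\alpha)(x_i)$ and $\alpha^\top K\alpha=\|g_h*\alpha\|_2^2$. Positive constants $C,c_0$ do not depend on $m$. The limit $a$ inherits both monotonicity properties of the profiles. It is therefore continuous, and $a_m\to a$ uniformly on the range of $\rho$.

### Sampling

Let $P_m$ be the empirical measure. For an integer $n\ge1$, tile $\mathbb R^d$ by cubes $Q$ of side $h/n$. Only $O(m)$ of them meet $\Omega$. By Bernstein's inequality, for fixed $n$ and $\epsilon$, each satisfies $|P_m(Q)-P(Q)|>\epsilon|Q|$ with probability at most $2\exp(-c_0mh^d)$. By (A2) and the Borel–Cantelli lemma, almost surely

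$$\max_Q|P_m(Q)-P(Q)|/|Q|\to0\qquad\text{for every }n. \tag{4}$$

Almost surely the points are also distinct, so $K\succ0$. We fix such a sample, and the rest of the proof is deterministic.

A sequence of nonnegative measures $\pi_m$ on $\Omega$ is *regular with density $f$*, where $f\in C(\overline\Omega)$, if it has two properties:

- $\pi_m(B(x,h))\le Ch^d$ for all $x$.
- Whenever $z_m\to z\in\Omega$, the blow-ups $E\mapsto h^{-d}\pi_m(z_m+hE)$ converge vaguely to $f(z)$ times Lebesgue measure.

Regularity has the following consequences, by the Gaussian tail bound and by passing to convergent subsequences of points.

- The functions $g_h*\pi_m$ and $\kappa_h*\pi_m$ are uniformly bounded and converge to $f$ uniformly on compact subsets of $\Omega$.
- $g_h*\pi_m\to f1_\Omega$ in $L^2(\mathbb R^d)$.
- For fixed $n$, $\pi_m(Q)/|Q|-f\to0$ uniformly over the cubes that meet a given compact subset of $\Omega$.
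- $\limsup_m\pi_m(\Omega\setminus U)\le C|\Omega\setminus U|$ for every open $U\Subset\Omega$.

By Eq. (4), $P_m$ is regular with density $\rho$. Hence the weights

$$\alpha_i'=\frac{a_m(\rho(x_i))}{m\rho(x_i)}$$

are regular with density $\bar a$.

### Equidistribution of the dual solution

The next lemma is the rigidity statement behind the theorem. Its proof uses a slowly varying exponential weight, in the spirit of Combes and Thomas (1973). The Gaussian kernel is not coercive, and we compensate for this by an expansion to high order.

**Lemma 1.** *Let $\xi$ be a signed measure on $\mathbb R^d$ with $\sup_x|\xi|(B(x,1))<\infty$. If $\int\zeta\,(\kappa_1*\xi)\,d\xi\le0$ for every nonnegative $\zeta\in C_c(\mathbb R^d)$, then $\xi=0$.*

*Proof.* Let $u=g_1*\xi$. This function and all its derivatives are bounded. By dominated convergence, the hypothesis extends to

$$\zeta(x)=\exp\big(-\sqrt{1+\epsilon^2|x|^2}\big),\qquad 0<\epsilon\le1 .$$

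This weight satisfies $|\partial^b\zeta|\le C_b\epsilon^{|b|}\zeta$ and $\zeta(x)\le\zeta(z)e^{|x-z|}$. Put $k=d+1$ and

$$N_j^2=\int\zeta\sum_{|b|\le j}|\partial^bu|^2,\qquad W^2=\int\zeta=C\epsilon^{-d}.$$

Then $N_0\le N_k\le CW$. Since $\kappa_1*\xi=g_1*u$, the hypothesis reads

$$\int u(z)\Big[\int g_1(z-x)\,\zeta(x)\,d\xi(x)\Big]dz\le0 .$$

Expand $\zeta(x)$ around $z$ to order $k-1$. The remainder is at most $C\epsilon^k\zeta(z)|x-z|^ke^{|x-z|}$. Moreover, $\int g_1(z-x)(x-z)^b\,d\xi(x)$ is a fixed linear combination of derivatives of $u$ at $z$, of order at most $|b|$. The term of order zero contributes $N_0^2$. By Cauchy–Schwarz,

$$N_0^2\le C\sum_{j=1}^{k-1}\epsilon^jN_0N_j+C\epsilon^kW^2. \tag{5}$$

On a unit cube, the Sobolev interpolation inequality states that

$$\|u\|_{H^j}\le C\big(s^{-j}\|u\|_{L^2}+s^{k-j}\|u\|_{H^k}\big),\qquad 0<s\le1$$

(Adams and Fournier 2003, Theorem 5.2). The weight $\zeta$ varies by a bounded factor on each unit cube. Summing over cubes therefore gives $N_j\le C(s^{-j}N_0+s^{k-j}W)$. Take $s=T\epsilon$, where $T\ge1$ is a constant and $\epsilon\le1/T$. Then

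$$\epsilon^jN_0N_j\le CT^{-1}N_0^2+CT^k\epsilon^kW^2 .$$

For large $T$, the first term can be absorbed into the left side of Eq. (5). We obtain $N_0^2\le C\epsilon^kW^2\le C\epsilon$. Letting $\epsilon\to0$ shows that $u=0$. The Fourier transform of $g_1$ has no zeros, so $\xi=0$. □

Let $\alpha^0$ be the maximizer of $D$, so that $J_m=D(\alpha^0)$.

**Lemma 2.** *The measures $\alpha^0$ are regular with density $\bar a$, and $\Delta_m:=D(\alpha^0)-D(\alpha')\to0$.*

*Proof.* Optimality gives $m\alpha_i^0\in-\partial\ell_m^\downarrow((K\alpha^0)_i)$. Eq. (2) gives $m\alpha_i'\in-\partial\ell_m^\downarrow(a_m(\rho(x_i)))$. Put $\xi=\alpha^0-\alpha'$. Monotonicity of the subdifferential yields

$$\xi_i\big[(K\alpha^0)_i-a_m(\rho(x_i))\big]\le0\qquad\text{for all }i. \tag{6}$$

Consider a ball $B$ of radius $h$. If $\xi_i\le0$ for all $x_i\in B$, then $\alpha^0(B)\le\alpha'(B)\le Ch^d$. Otherwise Eq. (6) gives a point $x_i\in B$ with $(K\alpha^0)_i\le C$. Since $\alpha^0\ge0$, we also have $(K\alpha^0)_i\ge c_0h^{-d}\alpha^0(B)$. In both cases $\alpha^0(B)\le Ch^d$.

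Next let $r_m=\kappa_h*\alpha'-a_m\circ\rho$ on $\Omega$. This function is uniformly bounded and tends to zero uniformly on compact subsets. Eq. (6) becomes

$$\xi_i\,(\kappa_h*\xi+r_m)(x_i)\le0 .$$

Let $z_m\to z\in\Omega$. The blow-ups of $\xi$ at $z_m$ have uniformly bounded variation on unit balls, so every subsequence has a further subsequence with a vague limit $\bar\xi$. Along it, their convolutions with $\kappa_1$ converge locally uniformly to $\kappa_1*\bar\xi$. Multiply the last inequality by $h^{-d}\zeta((x_i-z_m)/h)$, sum over $i$, and pass to the limit. This shows that $\bar\xi$ satisfies the hypothesis of Lemma 1, so $\bar\xi=0$. Hence $\alpha^0$ and $\alpha'$ have the same blow-up limits, and $\alpha^0$ is regular with density $\bar a$.

Finally, Eq. (2) shows that $(-r_m(x_i))_i$ is a supergradient of $D$ at $\alpha'$. Therefore

$$0\le\Delta_m\le\int|r_m|\,d(\alpha^0+\alpha').$$

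The right side tends to zero, as one sees by splitting $\Omega$ into $U\Subset\Omega$ and its complement. □

### Lower bound

We use the following result of García Trillos and Slepčev (2016, Theorem 4.1), also recorded by Müller and Penrose (2020, Lemma 3.3). Let $U$ be a bounded connected Lipschitz domain, let $f$ be positive and continuous on $\overline U$, and let $h\to0$. Suppose that $Y_h$ is bounded in $L^1(U)$ and that

$$\frac1h\iint_{U\times U}\kappa_h(x-x')\,|Y_h(x)-Y_h(x')|\,f(x)f(x')\,dx\,dx' \tag{7}$$

is bounded. Then $Y_h$ is precompact in $L^1(U)$. If $Y_h\to Y$, the lower limit of Eq. (7) is at least $\frac2{\sqrt\pi}\int_Uf^2\,d|DY|$. The constant is $\int\kappa_1(z)|z_1|\,dz$.

The cut with weights $\alpha^0$ sees only the labels of support vectors. To control all labels, we add a small multiple of $\alpha'$. Put

$$\eta=\frac h{\sqrt{\Delta_m+h}},\qquad\hat\alpha=(1-\eta)\alpha^0+\eta\alpha' .$$

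Then $\eta\to0$, $h/\eta\to0$ and $\eta\Delta_m=o(h)$. Using $\ell_m\ge\ell_m^\downarrow$, Eq. (3) and the concavity of $D$, we get, uniformly in $\mu$,

$$V(\mu)\ge J_m-o(h)+\mathbb E_{y\sim\mu}\operatorname{Cut}_{\hat\alpha}(y). \tag{8}$$

**Lemma 3.** *Suppose that labelings $y=y^{(m)}\in\mathcal B_\beta$ satisfy $\operatorname{Cut}_{\hat\alpha}(y)\le Ch$ along a subsequence. Then there are a balanced set $A$ and a further subsequence along which $\operatorname{dist}(y,A)\to0$ and*

$$\liminf\frac{\operatorname{Cut}_{\hat\alpha}(y)}h\ge\frac2{\sqrt\pi}\operatorname{Per}_{\bar a^2}(A).$$

*Proof.* We average over small cubes, as Müller and Penrose do. By a diagonal argument, choose $n=n_m\to\infty$ so slowly that $\alpha^0(Q)/|Q|-\bar a\to0$ and $P_m(Q)/|Q|-\rho\to0$, uniformly over cubes of side $h/n$ meeting any fixed compact subset of $\Omega$. On each cube, let $Y_m$ be the $\alpha^0$-weighted average of the labels and $Z_m$ their ordinary average. Set either to zero where it is undefined.

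If $x$ shares a cube with $x_i$ and $x'$ shares a cube with $x_j$, then

$$|x_i-x_j|^2\le(1+1/n)|x-x'|^2+Ch^2/n .$$

Hence $K_{ij}\ge(1-C/n)\,\kappa_{h'}(x-x')$, where $h'=h/\sqrt{1+1/n}$. For cubes $Q$ and $Q'$, the sum of $\alpha^0_i\alpha^0_j$ over differently labeled pairs in $Q\times Q'$ equals

$$\tfrac12\alpha^0(Q)\alpha^0(Q')\big(1-Y_m(Q)Y_m(Q')\big).$$

Also, $1-st\ge|s-t|$ on $[-1,1]^2$. So for every connected Lipschitz $U\Subset\Omega$,

$$\operatorname{Cut}_{\hat\alpha}(y)\ge\frac{1-o(1)}2\iint_{U\times U}\kappa_{h'}(x-x')\,|Y_m(x)-Y_m(x')|\,\bar a(x)\bar a(x')\,dx\,dx' .$$

Apply the cited theorem on domains $U$ exhausting $\Omega$. Along a subsequence, $Y_m\to Y$ in $L^1(\Omega)$, and

$$\liminf\frac{\operatorname{Cut}_{\hat\alpha}(y)}h\ge\frac1{\sqrt\pi}\int_\Omega\bar a^2\,d|DY|. \tag{9}$$

The cross terms in the cut give

$$\sum_{y_i\ne y_j}\alpha_i'\alpha_j^0K_{ij}\le Ch/\eta\to0 .$$

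Since $\alpha_i'\ge c_0/m$, the same averaging yields

$$\iint_{U\times U}\kappa_{h'}(x-x')\big(1-Z_m(x)Y_m(x')\big)\,dx\,dx'\to0 .$$

Now $\kappa_{h'}*1_U\to1$ and $\kappa_{h'}*(Y_m1_U)\to Y$ in $L^1(U)$, so $\int_U(1-Z_mY)\to0$. As $|Z_m|\le1$ and $|Y|\le1$, this forces $Y=\chi_A$ for some set $A$, and $Z_m\to\chi_A$ in $L^1(\Omega)$.

Summing over cubes gives $\operatorname{dist}(y,A)\to0$. The test function $f=1$ shows that $A$ is balanced. Eq. (9) finishes the proof, because $|D\chi_A|=2|D1_A|$. □

### Upper bound

For every finite measure $\alpha\ge0$,

$$\iint h^{-d}e^{-|x-x'|/h}\,d\alpha(x)\,d\alpha(x')\le Ch^{-d}\sum_Q\alpha(Q)^2\le C\|g_h*\alpha\|_2^2, \tag{10}$$

where $Q$ runs over the cubes of side $h$. The first inequality follows from $2\alpha(Q)\alpha(Q')\le\alpha(Q)^2+\alpha(Q')^2$. The second follows by keeping only pairs within one cube in $\iint\kappa_h\,d\alpha\,d\alpha$.

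**Lemma 4.** *Let $\alpha=\alpha^{(m)}\ge0$ be finite measures with $g_h*\alpha\to\bar a1_\Omega$ in $L^2(\mathbb R^d)$. Let $\psi\in C_c^\infty(\mathbb R^d)$ and*

$$H(x,x')=h^{-1}\kappa_h(x-x')\,|\psi(x)-\psi(x')|.$$

*Then $\iint H\,d\alpha\,d\alpha\to\frac2{\sqrt\pi}\int_\Omega\bar a^2|\nabla\psi|$.*

*Proof.* Define

$$N(s)=\big\|g_{\sqrt s\,h}*(\alpha-\bar a1_\Omega\,dx)\big\|_2^2 .$$

By Plancherel's identity and Hölder's inequality, $N$ is log-convex on $(0,\infty)$. We have $N(1)\to0$, and Eq. (10) shows that $N(s)$ stays bounded for each fixed $s>0$. Hence $N(s)\to0$ for each fixed $s\in(0,1)$. That is, $g_{\epsilon h}*\alpha\to\bar a1_\Omega$ in $L^2$ for every $\epsilon\in(0,1)$.

The kernel $H$ is Lipschitz, with

$$|H|+h|\nabla H|\le Ch^{-d}e^{-|x-x'|/h}.$$

Convolving it with $g_{\epsilon h}$ in both variables therefore changes it by at most $C\epsilon h^{-d}e^{-|x-x'|/h}$. By Eq. (10), replacing $\alpha$ by $g_{\epsilon h}*\alpha$ changes $\iint H\,d\alpha\,d\alpha$ by $O(\epsilon)$.

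By Schur's test, the operators with kernels $H$ are uniformly bounded on $L^2$. So we may next replace $g_{\epsilon h}*\alpha$ by $\bar a1_\Omega$, with error $o(1)$. Substituting $x'=x+hz$ and using dominated convergence gives the limit

$$\int_\Omega\bar a(x)^2\int\kappa_1(z)\,|\nabla\psi(x)\cdot z|\,dz\,dx=\frac2{\sqrt\pi}\int_\Omega\bar a^2|\nabla\psi| .$$

Finally let $\epsilon\to0$. □

**Lemma 5.** $\limsup\,(R_m-J_m)/h\le2S/\sqrt\pi$.

*Proof.* Fix $\epsilon>0$. We first construct a random balanced cut.

Take $A\in\mathcal A$. If its balance constraint is tight, add or remove a small ball centered at a density point of $\Omega\setminus A$ or of $A$, respectively. Since $d\ge2$, this makes the constraint strict at an arbitrarily small cost in perimeter. Now approximate $1_A$ strictly in $BV(\Omega)$ by restrictions of functions $\psi\in C_c^\infty(\mathbb R^d)$. Strict convergence also gives convergence of $\int_\Omega\bar a^2|\nabla\psi|$ to $\operatorname{Per}_{\bar a^2}(A)$. Choosing first a small $\tau>0$ and then $\psi$, we can ensure that

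$$\frac1{1-2\tau}\int_\Omega\bar a^2|\nabla\psi|\le S+\epsilon,$$

and that $\{\psi\ge\tau\}$ and $\{\psi>1-\tau\}$ both satisfy the balance constraint strictly.

Since $P_m\to P$ weakly, there is $\beta'\in(0,\beta)$ with the following property. For all large $m$ and all $s\in[\tau,1-\tau]$, the labeling $y_i=\chi_{\{\psi>s\}}(x_i)$ lies in $\mathcal B_{\beta'}$. A uniformly random such $s$ separates $x_i$ from $x_j$ with probability at most $|\psi(x_i)-\psi(x_j)|/(1-2\tau)$.

Let $R_m'$ be the relaxed value for $\ell_m^\downarrow$ and $\mathcal B_{\beta'}$, and let $(\mu^*,\alpha^*)$ be its saddle point. Put $v=g_h*(\alpha^*-\alpha^0)$. Strong concavity gives $D(\alpha^*)\le J_m-\frac12\|v\|_2^2$. Also $R_m'\ge J_m$, because $\operatorname{Cut}_{\alpha^0}\ge0$. Using $R_m'=D(\alpha^*)+\min_y\operatorname{Cut}_{\alpha^*}(y)$ and the random cut, we obtain

$$0\le R_m'-J_m\le-\frac12\|v\|_2^2+\frac h{1-2\tau}\iint H\,d\alpha^*d\alpha^* . \tag{11}$$

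By Eq. (10) and Lemma 2, the double integral is at most $C(1+\|v\|_2^2)$. Hence $\|v\|_2^2=O(h)$, and $g_h*\alpha^*\to\bar a1_\Omega$ in $L^2$. Lemma 4 now gives

$$\limsup\frac{R_m'-J_m}h\le\frac2{\sqrt\pi}(S+\epsilon).$$

It remains to return from $\ell_m^\downarrow$ to $\ell_m$. Apply Proposition 1 to the optimal pair for $R_m'$. Its averaged margins satisfy

$$t_i=\sum_jK_{ij}\,\mathbb E[y_iy_j]\,\alpha_j^*\le(K\alpha^*)_i .$$

Since $t^*\ge a_m(\rho(x_i))\ge c_0$, we have $p_i\le C|(K\alpha^*)_i-a_m(\rho(x_i))|$. Writing $\kappa_h*\alpha^*=g_h*v+\kappa_h*\alpha^0$, we get

$$\frac1m\sum_ip_i\le C\|v\|_2\,\|g_h*P_m\|_2+C\int|\kappa_h*\alpha^0-a_m\circ\rho|\,dP_m .$$

Both terms tend to zero, the second by Lemma 2. Thus only $o(m)$ labels are flipped, and the new labelings lie in $\mathcal B_\beta$ for large $m$. Hence $R_m\le R_m'$. Letting $\epsilon\to0$ proves the lemma. □

### Proof of Theorem 1

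Put $S'=2S/\sqrt\pi$ and $E_m(y)=\operatorname{Cut}_{\hat\alpha}(y)/h$. Lemma 3 implies

$$\liminf_m\min_{y\in\mathcal B_\beta}E_m(y)\ge S'.$$

Together with Eq. (8) and Lemma 5, this proves (i).

For (ii), fix $\epsilon>0$. Call $y\in\mathcal B_\beta$ *bad* if $\operatorname{dist}(y,A)\ge\epsilon$ for all $A\in\mathcal A$. There is $\gamma>0$ such that, for large $m$, every bad labeling has $E_m(y)\ge S'+\gamma$. Otherwise Lemma 3 would give a sequence of bad labelings converging to a member of $\mathcal A$.

If $V(\mu_m)\le R_m+o(h)$, then (i) and Eq. (8) give

$$S'+o(1)\ge\mathbb E_{\mu_m}E_m\ge S'-o(1)+\gamma\,\mu_m(\text{bad}).$$

So $\mu_m(\text{bad})\to0$. Since $\operatorname{dist}\le2$, (ii) follows. Every step applies unchanged along a subsequence. □

## Comparison of margin criteria

### Boundary weights

Solving Eq. (2) gives Table 1. The power and logarithmic losses are $+\infty$ for $t<0$, and are extended to $t=0$ by their limits. By homogeneity, they maximize the corresponding mean of the averaged margins $t_i$ under a bound on $\mathbb E\|w\|^2$.

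**Table 1:** Limiting boundary weight $a(\rho)^2$ for a fixed loss, up to a constant factor.

| Criterion | Loss $\ell(t)$ | Weight |
|---|---|---|
| Minimum margin | $0$ if $t\ge1$, otherwise $\infty$ | $1$ |
| Hinge | $\lambda(1-t)_+$ | $\min\{\lambda\rho,1\}^2$ |
| ODM, squared hinge | Eq. (1) | $\big(\rho/(\rho+c)\big)^2$, $c=(1-\theta)^2/(2\lambda)$ |
| Power mean, $p<1$, $p\neq0$ | $-\lambda t^p/p$ | $\rho^{2/(2-p)}$ |
| Geometric mean | $-\lambda\log t$ | $\rho$ |
| Arithmetic mean | $-\lambda t$ | $\rho^2$ |

With the minimum margin, the relaxation returns a balanced cut of least area, and the density enters only through the balance constraint. The same is true of the hinge loss once $\lambda\min\rho\ge1$. For ODMC, $\nu$ has disappeared and $\theta$ only changes the effective value of $\lambda$.

The next result identifies all attainable weights.

**Theorem 2.** *A function $a:(0,\infty)\to(0,\infty)$ is the profile of an admissible loss if and only if $a(r)$ is nondecreasing and $a(r)/r$ is nonincreasing. Moreover, $a(r)^2=\lambda r$ for all $r>0$ if and only if $\ell(t)=-\lambda\log t+\mathrm{const}$ on $(0,\infty)$. Under (A1)–(A3), the optimal mixtures for this loss almost surely concentrate on the balanced minimizers of $\operatorname{Per}_\rho$, for every $\lambda>0$.*

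*Proof.* Necessity was noted after Eq. (2). Conversely, the two conditions make $\{(a(r),-a(r)/r):r>0\}$ a monotone subset of $\mathbb R^2$. It is therefore contained in the subdifferential of a closed proper convex function $\ell$ (Rockafellar 1970, Section 24). This function has a negative subgradient at a positive point, so it is admissible. By Eq. (2), its profile is $a$.

Again by Eq. (2), $a(r)=\sqrt{\lambda r}$ holds for all $r$ exactly when $-\lambda/t\in\partial\ell(t)$ for all $t>0$. This proves the second claim. The last claim follows from Theorem 1. □

For the logarithmic loss, the one-class optimality condition is $\alpha_i^0(K\alpha^0)_i=\lambda/m$. The edge weights $\alpha_i^0\alpha_j^0K_{ij}$ are then a multiple of the doubly stochastic normalization of $K$, which Zass and Shashua (2006) studied for spectral clustering.

### No tuning repairs ODMC

One might hope that a suitable $c$ in Table 1 always gives a boundary of nearly minimal density. This fails even when the parameters are chosen after seeing the data.

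**Theorem 3.** *For every $\beta\in(0,1)$ and $M\ge1$, there are a planar domain and a smooth density satisfying (A1) with the following property. Let $\mathcal A_M$ consist of the balanced sets whose $\operatorname{Per}_\rho$ is at least $M$ times the minimum. Under (A2) and (A3), almost surely, for every sequence of minimum margin, hinge or ODM losses with arbitrary parameters, optimal mixtures $\mu_m$ satisfy*

$$\mathbb E_{y\sim\mu_m}\inf_{A\in\mathcal A_M}\operatorname{dist}(y,A)\to0 .$$

*Proof.* Put $T=2048M$ and $I=(\frac12-\frac\beta4,\frac12+\frac\beta4)$. Choose smooth functions $r:[0,1]\to[1/T,T]$ and $q:[0,1]\to[1,4M]$ such that:

- on $I$, the function $r$ takes the values $1/T$ and $T$, and $q$ takes the value $1$;
- $q=4M$ outside $I$, and also outside $E=\{s:r(s)\in[\frac12,2]\}$.

Let $b=q/r$. For large $L$, let $\Omega$ be the image of $(0,1)^2$ under $(s,z)\mapsto(Ls,zb(s))$, with density proportional to $r(s)$. The marginal density of $s$ is proportional to $q$, so every vertical cut at a point $s\in I$ is balanced. One of these cuts has $\operatorname{Per}_r=1$.

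After rescaling the losses, every subsequence has a further subsequence whose profiles converge. By Table 1, the limiting weight $\omega$, written as a function of $r$, can be normalized so that

$$\omega_c\le\omega\le4\omega_c,\qquad\omega_c(r)=\Big(\frac{(1+c)r}{r+c}\Big)^2,$$

for some $c\in[0,\infty]$, where $\omega_\infty(r)=r^2$. For the hinge loss this uses $rc/(r+c)\le\min\{r,c\}\le2rc/(r+c)$. By Theorem 1, it suffices to show that each balanced minimizer $A$ of $\operatorname{Per}_\omega$ has $\operatorname{Per}_r(A)\ge M$.

A vertical cut at $s$ costs $b\omega=q\omega/r$. Cut where $r=1/T$ if $c\ge1$, and where $r=T$ if $c<1$. In both cases $\omega_c/r\le4/T$, so

$$\operatorname{Per}_\omega(A)\le64M/T=1/32 . \tag{12}$$

Since $\omega\ge T^{-2}$, we also have $\operatorname{Per}_1(A)\le T^2$.

Let $\tilde A$ be the preimage of $A$ in the square, with unit normal $(n_s,n_z)$. The change of variables multiplies boundary length by the norm of

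$$\big(bn_s-zb'n_z,\ Ln_z\big).$$

This norm is at least $L|n_z|$. If $L\ge\max|b'|$, it is also at least $b|n_s|/2$.

By the first bound, the vertical lines on which $1_{\tilde A}$ is not almost everywhere constant have measure at most $T^2/L$. For large $L$, balance then forces a positive measure of vertical lines to lie in $\tilde A$, and a positive measure to lie outside it. So $1_{\tilde A}$ has variation at least $1$ on almost every horizontal line. Hence the $s$-marginal $\pi$ of the measure $|D_s1_{\tilde A}|$ has mass at least $1$.

By the second bound,

$$\operatorname{Per}_\omega(A)\ge\frac12\int b\omega\,d\pi,\qquad\operatorname{Per}_r(A)\ge\frac12\int q\,d\pi .$$

On $E$ we have $b\omega\ge\omega_c/r\ge1/8$, so Eq. (12) gives $\pi(E)\le1/2$. Outside $E$ we have $q=4M$. Therefore $\operatorname{Per}_r(A)\ge\frac12\cdot4M\cdot\frac12=M$. □

### Comparison with the SDP relaxation

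The same estimates quantify how much tighter the minimax relaxation is. Under the assumptions of Theorem 1, let the losses be nonincreasing. Consider the basic SDP, which replaces $yy^\top$ by any $\Gamma\succeq0$ with unit diagonal and $\|\Gamma e\|_\infty\le\beta m$.

Take $\Gamma_{ij}=\cos(\sigma(x_i-x_j)_1)$. By the Riemann–Lebesgue lemma, this matrix is feasible for a large fixed $\sigma$ and all large $m$. By Eq. (10), its cut term satisfies

$$\frac12\sum_{i,j}\alpha_i\alpha_jK_{ij}(1-\Gamma_{ij})\le Ch^2\|g_h*\alpha\|_2^2 .$$

Strong concavity of $D$ then bounds the SDP value by $J_m+O(h^2)$. So the basic SDP loses the whole boundary term of order $h$ that the minimax relaxation retains.

## Conclusions

We have identified the limit of the minimax relaxation for every admissible convex loss, with a Gaussian kernel of vanishing bandwidth and under (A1)–(A3). In this regime the margin distribution does matter, since the relaxed minimum margin gives no preference to sparse regions. The upper-deviation penalty of ODMC has no effect on the limit, however. The statistic that yields the lowest-density boundary is the geometric mean of the margins.

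Our results concern global solutions of the relaxation, computed to accuracy $o(h)$, in fixed dimension. They give no convergence rate and no bound on running time, and they make no claim about the unrelaxed mixed-integer problem. Densities that vanish, more than two clusters, and the semi-supervised relaxation are left for future work.

## References

Adams, R. A., and Fournier, J. J. F. 2003. *Sobolev Spaces*. Academic Press, 2nd edition.

Ambrosio, L.; Fusco, N.; and Pallara, D. 2000. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Ben-David, S.; Lu, T.; Pál, D.; and Sotáková, M. 2009. Learning low density separators. In *AISTATS*, 25–32.

Chapelle, O., and Zien, A. 2005. Semi-supervised classification by low density separation. In *AISTATS*.

Combes, J. M., and Thomas, L. 1973. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* 34:251–270.

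Gao, W., and Zhou, Z.-H. 2013. On the doubt about margin explanation of boosting. *Artificial Intelligence* 203:1–18.

García Trillos, N., and Slepčev, D. 2016. Continuum limit of total variation on point clouds. *Archive for Rational Mechanics and Analysis* 220:193–241.

Hofmeyr, D. P. 2020. Connecting spectral clustering to maximum margins and level sets. *Journal of Machine Learning Research* 21.

Li, Y.-F.; Tsang, I. W.; Kwok, J. T.; and Zhou, Z.-H. 2009. Tighter and convex maximum margin clustering. In *AISTATS*, 344–351.

Li, Y.-F.; Tsang, I. W.; Kwok, J. T.; and Zhou, Z.-H. 2013. Convex and scalable weakly labeled SVMs. *Journal of Machine Learning Research* 14:2151–2188.

Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20:333–354.

Müller, T., and Penrose, M. D. 2020. Optimal Cheeger cuts and bisections of random geometric graphs. *Annals of Applied Probability* 30. arXiv:1805.08669.

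Narayanan, H.; Belkin, M.; and Niyogi, P. 2006. On the relation between low density separation, spectral clustering and graph cuts. In *NIPS*.

Pavlidis, N. G.; Hofmeyr, D. P.; and Tasoulis, S. K. 2016. Minimum density hyperplanes. *Journal of Machine Learning Research* 17.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* 8(1):171–176.

Valizadegan, H., and Jin, R. 2006. Generalized maximum margin clustering and unsupervised kernel learning. In *NIPS*, 1417–1424.

Vert, R., and Vert, J.-P. 2006. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research* 7:817–854.

Xu, L.; Neufeld, J.; Larson, B.; and Schuurmans, D. 2005. Maximum margin clustering. In *NIPS 17*, 1537–1544.

Zass, R., and Shashua, A. 2006. Doubly stochastic normalization for spectral clustering. In *NIPS*.

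Zhang, K.; Tsang, I. W.; and Kwok, J. T. 2007. Maximum margin clustering made practical. In *ICML*, 1119–1126.

Zhang, T., and Zhou, Z.-H. 2018. Optimal margin distribution clustering. In *AAAI*.

Zhao, B.; Wang, F.; and Zhang, C. 2008. Efficient maximum margin clustering via cutting plane algorithm. In *SIAM International Conference on Data Mining*, 751–762.
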